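# Error Exponent Trade-offs for Universal Unequal Error Protection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We send one special message and exponentially many ordinary messages over an unknown discrete memoryless channel with positive transition probabilities, and ask for exponential reliability for both. Consider any exponent guarantee that a constant-composition code can give the ordinary messages alone, and that is positive whenever the mutual information exceeds the rate. For given codeword compositions, we determine the largest special-message exponent compatible with this guarantee. One code attains it on all channels at once. For the random-coding guarantee, the optimum has a single-letter form and can exceed Csiszár's exponent by an unbounded factor. The exponent of Moeini and Guillén i Fàbregas can be approached on any given channel. However, attaining it on all channels, with the same nondegenerate special composition, forces the ordinary exponent to zero everywhere. For a binary symmetric channel of unknown polarity, we find the trade-off over all codes in closed form above the critical rate. Near capacity, giving the special message the red-alert exponent on this channel halves the ordinary exponent, and feedback removes the loss.

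## I. Introduction

Moeini and Guillén i Fàbregas [1] recently showed that a decoder with no knowledge of the channel can give one special message a positive error exponent at all rates up to capacity. They only require the error probability of the ordinary messages to vanish. A universal code without a special message makes this probability decay exponentially. We ask how much of that decay can be kept.

Fix finite alphabets $\mathcal X$ and $\mathcal Y$, with $K=|\mathcal X|$. Let $\mathcal W$ be the set of discrete memoryless channels from $\mathcal X$ to $\mathcal Y$ whose transition probabilities are all positive. A *code* of rate $R>0$ is a sequence of codebooks and decoders, indexed by an infinite set of blocklengths $n$. It has a special codeword $\mathbf s$ and ordinary codewords $\mathbf x_1,\dots,\mathbf x_{M_n}$, where $\frac1n\log M_n\to R$. The same code is used on every channel.

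Let $p_{\rm o}(W)$ be the average error probability of the ordinary messages over $W$, and let $p_{\rm s}(W)$ be the error probability of the special message. Performance is described by two functions on $\mathcal W$,
$$E_{\rm o}(W)=\liminf_{n}-\tfrac1n\log p_{\rm o}(W),\qquad E_{\rm s}(W)=\liminf_{n}-\tfrac1n\log p_{\rm s}(W).$$
The code has *special composition* $\alpha$ if the type of $\mathbf s$ converges to $\alpha$. This can always be arranged by passing to a subsequence, which lowers neither exponent. It has *ordinary composition* $Q$ if the types of the $\mathbf x_m$ converge uniformly to $Q$. We take $Q$ to have full support.

For a known channel, Borade et al. [2] showed that the best special exponent at capacity $C$ is the red-alert exponent $\mathcal J^\star=\max_xD(P_Y^\star\|W(\cdot|x))$, with or without feedback. Here $P_Y^\star$ is the capacity-achieving output law. Lower rates are treated in [3], [4]. Random-coding exponents for related detection problems are derived in [5], [6].

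For an unknown channel, two operating points are available. The first is that of [1]. For $R\le\Delta<I(Q,W)$, it gives $p_{\rm o}(W)\to0$ and
$$E_{\rm s}(W)\ge\widehat{\mathcal J}_\alpha(W)+\Delta-R,\qquad \widehat{\mathcal J}_\alpha(W)=\min_{P_Y}\sum_x\alpha(x)D(P_Y\|W(\cdot|x)).\tag{1}$$
For symmetric channels, $\max_\alpha\widehat{\mathcal J}_\alpha=\mathcal J^\star$ [1].

To state the second, define
$$E_{{\rm r},\theta}(\Delta,Q,W)=\min_U\big\{D(U\|W|Q)+\theta[I(Q,U)-\Delta]^+\big\},\tag{2}$$
$$E_0(\rho,\alpha,W)=\min_U\big\{D(U\|W|\alpha)+\rho I(\alpha,U)\big\},\tag{3}$$
where $U$ ranges over all channels. Then $E_{\rm r}=E_{{\rm r},1}$ is the random-coding exponent. Without a special message, a single code of composition $Q$ with maximum mutual information (MMI) decoding attains $E_{\rm r}(R,Q,W)$ on every $W$ [7, Ch. 10]. Csiszár [8] showed that several classes of messages can attain their own random-coding exponents together. Taking one class to be a single message gives
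$$E_{\rm o}(W)\ge E_{\rm r}(R,Q,W),\qquad E_{\rm s}(W)\ge E_0(1,\alpha,W).\tag{4}$$

In this work, we find the optimal trade-off for codes whose ordinary exponent is positive on every channel with $I(Q,W)>R$. The converse covers all codebooks of the given compositions and all decoders. It shows how far (4) can be improved, and that exponential reliability cannot be added to (1) for free. We also show that, for the binary symmetric channel (BSC), attaining $\mathcal J^\star$ without knowing the polarity costs exactly a factor of two in the ordinary exponent near capacity.

*Notation:* Logarithms are natural, except in Section IV. We write $QV$ for the output law and $I(Q,V)$ for the mutual information of input $Q$ and channel $V$. The binary entropy and divergence are $h(\cdot)$ and $d(\cdot\|\cdot)$. An inequality between functions, such as $E_{\rm o}\ge A$, holds on all of $\mathcal W$. A channel is symmetric if its rows, and also its columns, agree up to permutation. We write $f\sim g$ if $f/g\to1$.

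## II. Code Construction

Let $A:\mathcal W\to[0,\infty)$ be the exponent required for the ordinary messages. We call $A$ *attainable* if some code of rate $R$ and composition $Q$, with no special message, has $E_{\rm o}\ge A$. We start from any such *base code* and add a special message to it.

*Special message:* Draw $\mathbf s$ with independent letters of law $\alpha$. By Chebyshev's inequality, its joint type with any given codeword is within $o(1)$ of $\alpha\times Q$ with probability $1-o(1)$. Fix an $\mathbf s$ for which this holds for at least half of the codewords.

*Ordinary messages:* Keep those codewords and discard the others. The rate is unchanged, and the average error probability at most doubles on every channel.

The decoder examines the output jointly with the special codeword and one ordinary codeword. For a law $P$ on $\mathcal X^2$ and a channel $T:\mathcal X^2\to\mathcal Y$, let $(S,X,Y)$ have law $P\times T$, and put
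$$D_{\rm o}(T,V)=\sum_{s,x}P(s,x)D\big(T(\cdot|s,x)\|V(\cdot|x)\big)=D(T_{Y|X}\|V|P_X)+I(S;Y|X),\tag{5}$$
$$D_{\rm s}(T,W)=\sum_{s,x}P(s,x)D\big(T(\cdot|s,x)\|W(\cdot|s)\big)=D(T_{Y|S}\|W|P_S)+I(X;Y|S).\tag{6}$$
These are the exponents of observing the conditional type $T$ when an ordinary codeword is sent over $V$, and when the special codeword is sent over $W$. With $P=\alpha\times Q$, define
$$\mathcal S_A=\{T:\ D_{\rm o}(T,V)<A(V)\text{ for some }V\in\mathcal W\}.\tag{7}$$

The receiver first runs the base decoder and obtains $\hat m$. It outputs $\hat m$ if this message was kept and the conditional type of $\mathbf y$ given $(\mathbf s,\mathbf x_{\hat m})$ lies in $\mathcal S_A$. Otherwise it declares the special message.

Thus the ordinary messages receive only those types that they cannot afford to lose on some channel. This is the principle of Hoeffding's test [9], in the competitive form due to Levitan and Merhav [10].

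## III. Main Results

With $P=\alpha\times Q$ and $\inf\emptyset=\infty$, define
$$F_A(W)=\inf_{T\in\mathcal S_A}D_{\rm s}(T,W)-R,\qquad \mathcal W_R=\{V\in\mathcal W:I(Q,V)>R\}.$$

**Theorem 1.** *Fix $R$, $Q$, $\alpha$ and $A$.*

*(a) If $A$ is attainable, the code of Section II has $E_{\rm o}\ge A$ and $E_{\rm s}\ge F_A$.*

*(b) Suppose that $\mathcal W_R$ is nonempty and that $A>0$ on $\mathcal W_R$. Then every code of rate $R$, special composition $\alpha$ and ordinary composition $Q$ with $E_{\rm o}\ge A$ has $E_{\rm s}\le F_A$. If $Q$ is uniform, this holds with no assumption on the ordinary codewords.*

The theorem does not require a description of the attainable functions. It therefore also applies at low rates, where the reliability function is unknown. For random-coding guarantees, $F_A$ can be made explicit.

**Theorem 2.** *Let $0<\theta\le1$, $\Delta\ge R$ and $A=E_{{\rm r},\theta}(\Delta,Q,\cdot)$. Then $A$ is attainable and*
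$$F_A(W)=\inf\big\{D(T_{Y|S}\|W|\alpha)+I(X;Y|S)\big\}-R,\tag{8}$$
*where $(S,X)$ has law $\alpha\times Q$ and the infimum is over all $T$ with*
$$I(S;Y|X)<\theta\,\big(I(X;Y)-\Delta\big).\tag{9}$$
*Moreover,*
$$F_A(W)\ge E_0(1/\theta,\alpha,W)+\Delta-R,\tag{10}$$
*and the right side increases to $\widehat{\mathcal J}_\alpha(W)+\Delta-R$ as $\theta\downarrow0$. If $\Delta=R$ and $\mathcal W_R\neq\emptyset$, then (8) is optimal in the sense of Theorem 1(b).*

Hence a slope $\theta$ for the ordinary messages leaves a slope $1/\theta$ for the special message. The bound (10) joins (4), at $\theta=1$ and $\Delta=R$, to (1), in the limit $\theta\downarrow0$.

Reciprocal slopes also appear in the universal erasure decoder of Csiszár and Körner [7, Ch. 10]. Moulin [11] optimized that decoder within a class of MMI rules. In our setting, (10) cannot be improved by any decoder once the output contains enough irrelevant noise.

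**Proposition 1.** *Let $\theta$, $\Delta$ and $A$ be as in Theorem 2. Let $\mathcal Y=\mathcal Y_0\times\mathcal X$ and $W(y,z|x)=W_0(y|x)Q(z)$, with $W_0$ positive. Suppose that a minimizer $U$ for $E_0(1/\theta,\alpha,W_0)$ satisfies*
$$\Delta+I(\alpha,U)/\theta<H(Q).\tag{11}$$
*Then every code of rate $R$ and compositions $\alpha,Q$ with $E_{\rm o}\ge A$ has*
$$E_{\rm s}(W)\le E_0(1/\theta,\alpha,W)+\Delta-R.$$
*If $\Delta<H(Q)$, then (11) holds for all sufficiently small $\theta$.*

On other channels, the optimum can be far above (4), at no cost to the ordinary guarantee.

**Proposition 2.** *Let the alphabets be binary, let $\alpha$ and $Q$ be uniform, and let $A=E_{\rm r}(R,Q,\cdot)$. If $W$ is a BSC with crossover probability $p<0.11$, then $F_A(W)\ge d(0.11\|p)$. This is unbounded as $p\downarrow0$, whereas the special exponent in (4) never exceeds $\log2$.*

The next theorem shows that the limit $\theta\downarrow0$ is necessary.

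**Theorem 3.**

*(a) Consider any code whose special composition $\alpha$ is not a point mass. If $E_{\rm o}(V)>0$ for even one $V\in\mathcal W$, then there are $\gamma>0$ and channels $W_k\in\mathcal W$ with*
$$\widehat{\mathcal J}_\alpha(W_k)\to\infty,\qquad E_{\rm s}(W_k)\le(1-\gamma)\widehat{\mathcal J}_\alpha(W_k).$$
*In particular, $E_{\rm s}\ge\widehat{\mathcal J}_\alpha$ implies that $E_{\rm o}=0$ on all of $\mathcal W$.*

*(b) Let $W\in\mathcal W$ be symmetric with $C>0$, let $Q$ be uniform, and let $0<\theta\le1$. There is $\gamma>0$ such that every code of any rate $R<C$ with $E_{\rm o}\ge E_{{\rm r},\theta}(R,Q,\cdot)$ has $E_{\rm s}(W)\le\mathcal J^\star-\gamma$.*

A cost remains when the code has to serve only two channels. Fix $0<p<\frac12$, and let $W^+$ and $W^-$ be the BSCs with crossover probabilities $p$ and $1-p$. Tchamkerten and Telatar [12] used this pair to show that Burnashev's exponent is not universally achievable. Write $E_{\rm r}(R)$ for their common random-coding exponent with uniform input.

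**Theorem 4.** *Let $0<R<C$ and $0<E\le E_{\rm r}(R)$, and let $q\in(p,1-p)$ solve $d(q\|p)=2E$. Among all codes of rate $R$ with $\min_\pm E_{\rm o}(W^\pm)\ge E$, the largest value of $\min_\pm E_{\rm s}(W^\pm)$ is*
$$\tfrac12\,d(q\|1-p)-R.\tag{12}$$

Above the critical rate no code has $E_{\rm o}(W^+)>E_{\rm r}(R)$, so the theorem covers every feasible positive $E$. Direct calculation gives $\frac12d(p\|1-p)=C+\mathcal J^\star$. Hence (12) tends to the optimized exponent $\mathcal J^\star+C-R$ of [1] as $E\downarrow0$.

Finally, we require a special exponent of at least $\mathcal J^\star$ and take the supremum of the ordinary exponent over codes of rate $R$. We denote the result by

- $E_{\rm known}(R)$ if both exponents are measured on $W^+$ only;
- $E_{\rm univ}(R)$ if both are measured by their minimum over $W^\pm$;
- $E_{\rm fb}(R)$ if both are measured by their minimum over $W^\pm$ and the encoder has noiseless causal feedback, with fixed blocklength.

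**Theorem 5.** *Let $L=\log\frac{1-p}{p}$, and let $v=p(1-p)L^2$ be the channel dispersion. As $R\uparrow C$,*
$$E_{\rm univ}(R)\sim\frac{(C-R)^2}{4v},\qquad E_{\rm known}(R)\sim E_{\rm fb}(R)\sim\frac{(C-R)^2}{2v}.$$

Thus not knowing the polarity acts like a doubling of the dispersion. Feedback undoes this, although for a known BSC it improves neither $\mathcal J^\star$ nor the high-rate ordinary exponent.

**Remark 1.** For $\Delta>R$, we prove that (8) is optimal only under the assumptions of Proposition 1. We do not treat zero transition probabilities, or the trade-off with feedback away from capacity.

## IV. Numerical Examples

We use the first example of [1], the BSC with $p=0.11$, and work in bits. Here $C\approx0.500$ and $\mathcal J^\star\approx0.676$.

Take $\alpha$ and $Q$ uniform and $\Delta=R$. Then (3) is Gallager's function $E_0(\rho)$, and (2) equals $\max_{0\le\rho\le\theta}[E_0(\rho)-\rho R]$. The latter is the reliability function of the channel whenever $R\ge R_\theta=E_0'(\theta)$.

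| $\theta$ | Special exponent guaranteed by (10) | $R_\theta$ |
|---|---|---|
| $1$ | 0.299 | 0.173 |
| $1/2$ | 0.419 | 0.280 |
| $1/4$ | 0.520 | 0.370 |
| $1/10$ | 0.605 | 0.442 |

At $R=0.4$, the choice $\theta=1/4$ raises the special exponent from Csiszár's $0.299$ to at least $0.520$. The ordinary messages keep their optimal exponent $0.0088$ on this channel. They also keep a positive exponent on every channel in $\mathcal W_R$.

If only the polarity is unknown, Theorem 4 gives the exact boundary at the same rate. It starts at $(E_{\rm o},E_{\rm s})=(0,0.776)$, passes through $(0.0040,0.676)$ and ends at $(0.0088,0.629)$. The middle point already shows approximately the factor of two in Theorem 5.

## V. Proofs

We begin with three lemmas. The first applies the usual change of measure for hypothesis testing [13] to each ordinary codeword, and then sums over the decoding sets.

**Lemma 1.** *For every code of rate $R$ there is a law $P$ on $\mathcal X^2$ with the following properties, for all $V,W\in\mathcal W$ and all $T$. Here (5) and (6) are evaluated with this $P$.*

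*(i) If $D_{\rm o}(T,V)<E_{\rm o}(V)$, then $E_{\rm s}(W)\le D_{\rm s}(T,W)-R$.*

*(ii) If $E_{\rm o}(V)>0$, then $R\le\sum_sP_S(s)\,I(P_{X|S=s},V)$.*

*(iii) $P_S$ is the special composition and $P_X$ is the ordinary composition, whenever these exist.*

*Proof.* Let $\mathcal M'$ be a largest set of ordinary messages whose codewords have a common joint type $P_n$ with $\mathbf s$. Then $|\mathcal M'|\ge M_n(n+1)^{-K^2}$. The average error probability over $\mathcal M'$ is therefore at most $(n+1)^{K^2}p_{\rm o}(V)$. Pass to a subsequence on which $P_n\to P$. This gives (iii).

For (i), choose $\epsilon>0$ with $D_{\rm o}(T,V)+\epsilon<E_{\rm o}(V)$. For $m\in\mathcal M'$, let $\mathcal D_m$ be its decoding set, and let $T_m(\mathbf y)=\prod_tT(y_t|s_t,x_{m,t})$. Let $\mathcal B_m$ be the set of $\mathbf y$ satisfying both
$$T_m(\mathbf y)\le e^{n(D_{\rm o}(T,V)+\epsilon)}V^n(\mathbf y|\mathbf x_m),\qquad T_m(\mathbf y)\le e^{n(D_{\rm s}(T,W)+\epsilon)}W^n(\mathbf y|\mathbf s).$$
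Under $T_m$, both log-likelihood ratios are sums of independent bounded terms. Hence $T_m(\mathcal B_m)\to1$ uniformly in $m$. The first inequality gives
$$\frac1{|\mathcal M'|}\sum_{m\in\mathcal M'}T_m(\mathcal B_m\setminus\mathcal D_m)\le e^{n(D_{\rm o}(T,V)+\epsilon)}(n+1)^{K^2}p_{\rm o}(V)\to0.$$
The sets $\mathcal D_m$ are disjoint, and the special message is in error on each of them. The second inequality thus gives
$$p_{\rm s}(W)\ge\sum_{m\in\mathcal M'}W^n(\mathcal B_m\cap\mathcal D_m|\mathbf s)\ge(1-o(1))\,|\mathcal M'|\,e^{-n(D_{\rm s}(T,W)+\epsilon)}.$$
Letting $\epsilon\downarrow0$ proves (i).

For (ii), send a uniform message from $\mathcal M'$ over $V$. The error probability vanishes, so Fano's inequality gives $nR\le\sum_tI(X_t;Y_t)+o(n)$. Group the positions by the value of $s_t$. By concavity in the input law, the sum is at most $n\sum_sP_n(s)I(P_n(\cdot|s),V)$. Let $n\to\infty$. ∎

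The second lemma shows that universality forces the ordinary codewords to look independent of the special one.

**Lemma 2.** *For a code as in Theorem 1(b), the law in Lemma 1 is $P=\alpha\times Q$.*

*Proof.* Write $P_s=P_{X|S=s}$. We first find a finite mixture $Q=\sum_iw_iQ_i$, in which every $P_s$ with $\alpha(s)>0$ has positive weight, such that
$$R\le\sum_iw_iI(Q_i,V)=I(Q,V)-\sum_iw_iD(Q_iV\|QV)\quad\text{for all }V\in\mathcal W_R.\tag{13}$$
The equality holds for any mixture. If the code has ordinary composition $Q$, use $Q=\sum_s\alpha(s)P_s$ and Lemma 1(ii). If $Q$ is uniform, then $\mathcal W_R$ is closed under cyclic shifts of the input alphabet. Averaging Lemma 1(ii) over these shifts gives (13), where the $Q_i$ are the shifts of the $P_s$, with weights $\alpha(s)/K$.

Suppose that $P_s\ne Q$ for some $s$ with $\alpha(s)>0$. The set $\mathcal W_R$ is nonempty and open, so it contains a $V$ with $P_sV\ne QV$. Put
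$$V_\lambda(\cdot|x)=\lambda V(\cdot|x)+(1-\lambda)QV,\qquad 0\le\lambda\le1.$$
Then $QV_\lambda=QV$. The function $I(Q,V_\lambda)$ is continuous, vanishes at $\lambda=0$ and exceeds $R$ at $\lambda=1$. Let $\lambda_0\in(0,1)$ be the last point at which it equals $R$. Apply (13) to $V_\lambda$ and let $\lambda\downarrow\lambda_0$. This gives $P_sV_{\lambda_0}=QV$, that is, $\lambda_0(P_sV-QV)=0$, a contradiction. ∎

The third lemma reads the familiar optimality condition for (3) backwards. It shows that every positive channel is the minimizer for some other channel.

**Lemma 3.** *For an input law $\beta$, a channel $U\in\mathcal W$ and $\rho>0$, define $U^{(\rho)}\in\mathcal W$ by*
$$U^{(\rho)}(y|x)=Z_x^{-1}\,U(y|x)^{1+\rho}\,(\beta U)(y)^{-\rho},$$
*where $Z_x$ normalizes. Then $E_0(\rho,\beta,U^{(\rho)})=D(U\|U^{(\rho)}|\beta)+\rho I(\beta,U)$.*

*Proof.* For any channel $G$, we have $I(\beta,G)=D(G\|\beta U|\beta)-D(\beta G\|\beta U)$. Substituting the definition of $U^{(\rho)}$ gives
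$$D(G\|U^{(\rho)}|\beta)+\rho I(\beta,G)=(1+\rho)D(G\|U|\beta)-\rho D(\beta G\|\beta U)+\sum_x\beta(x)\log Z_x.$$
By data processing, the first two terms on the right have a nonnegative sum. This sum vanishes at $G=U$. ∎

Since $E_{{\rm r},\theta}(\Delta,Q,\cdot)\ge E_0(\theta,Q,\cdot)-\theta\Delta$, Lemma 3 with $\beta=Q$ gives
$$E_{{\rm r},\theta}(\Delta,Q,U^{(\theta)})\ge D(U\|U^{(\theta)}|Q)+\theta\big(I(Q,U)-\Delta\big).\tag{14}$$

**Proof of Theorem 1.** (a) Fix $V,W\in\mathcal W$. The row divergences in (5) and (6) are bounded uniformly in $T$, because $V$ and $W$ are positive. Replacing $\alpha\times Q$ by the joint type of $(\mathbf s,\mathbf x_m)$ therefore changes $D_{\rm o}$ and $D_{\rm s}$ by $o(1)$, uniformly in $T$ and $m$.

Suppose that $\mathbf x_m$ is sent over $V$. An error requires either an error of the base decoder or a conditional type $T\notin\mathcal S_A$. Every such type has $D_{\rm o}(T,V)\ge A(V)$, and there are polynomially many types. Hence $E_{\rm o}(V)\ge A(V)$.

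Suppose that $\mathbf s$ is sent over $W$. An error requires that, for some $m$, the conditional type given $(\mathbf s,\mathbf x_m)$ lies in $\mathcal S_A$. A union bound over messages and types gives
$$p_{\rm s}(W)\le M_n\exp\Big(-n\inf_{T\in\mathcal S_A}D_{\rm s}(T,W)+o(n)\Big).$$

(b) By Lemma 2, Lemma 1 holds with $P=\alpha\times Q$. Each $T\in\mathcal S_A$ has $D_{\rm o}(T,V)<A(V)\le E_{\rm o}(V)$ for some $V$. Apply Lemma 1(i) and take the infimum over $T$. ∎

**Proof of Theorem 2.** Since $A\le E_{\rm r}(R,Q,\cdot)$, the MMI code shows that $A$ is attainable.

Let $\mathcal S'$ be the set defined by (9). Choosing $U=T_{Y|X}$ in (2) and using (5) gives
$$D_{\rm o}(T,V)-A(V)\ge I(S;Y|X)-\theta[I(X;Y)-\Delta]^+.$$
If the left side is negative, then (9) holds. Thus $\mathcal S_A\subseteq\mathcal S'$.

Conversely, let $T\in\mathcal S'$ have positive entries. Put $U=T_{Y|X}$ and $V=U^{(\theta)}$. Then (5), (9) and (14) give $D_{\rm o}(T,V)<A(V)$, so $T\in\mathcal S_A$. The set $\mathcal S'$ is relatively open, so its positive elements are dense in it. Since $D_{\rm s}(\cdot,W)$ is continuous, its infima over $\mathcal S_A$ and $\mathcal S'$ agree. With (6), this proves (8).

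Because $S$ and $X$ are independent, every $T\in\mathcal S'$ satisfies
$$I(X;Y|S)\ge I(X;Y)>\Delta+\tfrac1\theta I(S;Y|X)\ge\Delta+\tfrac1\theta I(S;Y).\tag{15}$$
Substituting this in (8) proves (10).

For the limit, let $U_\rho$ attain (3). Channels with identical rows have zero mutual information, so
$$D(U_\rho\|W|\alpha)+\rho I(\alpha,U_\rho)=E_0(\rho,\alpha,W)\le\widehat{\mathcal J}_\alpha(W).\tag{16}$$
Hence $I(\alpha,U_\rho)\to0$ as $\rho\to\infty$. Every limit point of $U_\rho$ then has identical rows on the support of $\alpha$, so $\liminf D(U_\rho\|W|\alpha)\ge\widehat{\mathcal J}_\alpha(W)$. It follows that
$$E_0(\rho,\alpha,W)\uparrow\widehat{\mathcal J}_\alpha(W),\qquad\rho I(\alpha,U_\rho)\to0.\tag{17}$$

Finally, $A(V)>0$ exactly when $I(Q,V)>\Delta$. So Theorem 1(b) applies when $\Delta=R$ and $\mathcal W_R\ne\emptyset$. ∎

**Proof of Proposition 1.** Let $U'$ be a positive channel close enough to $U$ that (11) still holds. Choose $t$ with $\Delta+I(\alpha,U')/\theta<t<H(Q)$. Then choose $\lambda\in(0,1)$ so that
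$$G(z|x)=\lambda\mathbf 1\{z=x\}+(1-\lambda)Q(z)$$
has $I(Q,G)=t$. Note that $QG=Q$. Define
$$T(y,z|s,x)=U'(y|s)\,G(z|x),\qquad V(y,z|x)=(\alpha U')(y)\,G^{(\theta)}(z|x),$$
where $G^{(\theta)}$ is formed as in Lemma 3 with $\beta=Q$.

Applying the construction of Lemma 3 to the channel $(\alpha U')(y)G(z|x)$ produces $V$. Hence (14) gives
$$A(V)\ge D(G\|G^{(\theta)}|Q)+\theta(t-\Delta).$$
For every $P$ with marginals $\alpha$ and $Q$,
$$D_{\rm o}(T,V)=I(\alpha,U')+D(G\|G^{(\theta)}|Q)<A(V),\qquad D_{\rm s}(T,W)=D(U'\|W_0|\alpha)+t.$$
Apply Lemma 1(i). Let $t$ decrease to its lower limit, and then let $U'\to U$. This yields $E_{\rm s}(W)\le E_0(1/\theta,\alpha,W_0)+\Delta-R$. By data processing, $E_0(1/\theta,\alpha,W_0)\le E_0(1/\theta,\alpha,W)$. The last assertion follows from (17). ∎

**Proof of Proposition 2.** Constraint (9) gives $I(S;Y|X)<I(X;Y)$. The sum of these two quantities is $I(S,X;Y)\le\log2$. Hence $I(S;Y)\le I(S;Y|X)<\frac12\log2$.

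Since $h(0.11)<\frac12\log2$, Fano's inequality gives $\mathbb P[Y\ne S]>0.11$. By data processing, $D(T_{Y|S}\|W|\alpha)\ge d(0.11\|p)$. By (15), $I(X;Y|S)>R$, so (8) gives the lower bound. Finally, choosing $U=W$ in (3) shows that $E_0(1,\alpha,W)\le\log2$ for every $\alpha$. ∎

**Proof of Theorem 3.** (a) Take $P$ from Lemma 1. There is a positive $T$ with $D_{\rm o}(T,V)<E_{\rm o}(V)$ and $I(S;Y)>0$. To find it, start from $T(\cdot|s,x)=V(\cdot|x)$. If $I(S;Y)=0$, pick $s_0$ with $0<\alpha(s_0)<1$, and add the same small nonzero vector with zero sum to all rows $T(\cdot|s_0,x)$.

Let $U=T_{Y|S}$, with arbitrary positive rows outside the support of $\alpha$. Let $W_k=U^{(k)}$, formed with $\beta=\alpha$, and put $D_k=D(U\|W_k|\alpha)$. Lemma 1(i) and (6) give
$$E_{\rm s}(W_k)\le D_k+\log K.$$
Lemma 3 and (16) give
$$\widehat{\mathcal J}_\alpha(W_k)\ge D_k+kI(\alpha,U).$$
The entries of $W_k$ are at least $e^{-O(k)}$, so $D_k=O(k)$. Since $I(\alpha,U)>0$, the claim holds for all large $k$.

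(b) Pass to a subsequence with a special composition $\alpha$. By Theorems 1(b) and 2, it suffices to bound (8) with $\Delta=R$, uniformly in $\alpha$ and $R$. Let $u$ be the uniform law on $\mathcal Y$, and define
$$T_{\lambda,\eta}(\cdot|s,x)=u+\lambda\big(W(\cdot|x)-u\big)+\eta\big(W(\cdot|s)-u\big).$$
Fix $\lambda_1>1$ for which $T_{\lambda_1,0}$ is positive. By convexity of mutual information in the channel, $T_{\lambda_1,0}$ has $I(X;Y)\ge\lambda_1C$.

For all small $\eta>0$, the following hold uniformly in $\alpha$ and in $\lambda\in[0,\lambda_1]$.

- The entries of $T_{\lambda,\eta}$ are bounded away from zero.
- $I(S;Y|X)\le D(T_{\lambda,\eta}\|T_{\lambda,0}|\alpha\times Q)\le c\eta^2$ for a constant $c$, by the $\chi^2$ bound on divergence.
- $I(X;Y)$ is zero at $\lambda=0$ and exceeds $C+\eta^{3/2}$ at $\lambda=\lambda_1$.

Choose $\lambda$ so that $I(X;Y)=R+\eta^{3/2}$. Then (9) holds once $c\eta^2<\theta\eta^{3/2}$.

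By symmetry, $QW=u$ and $D(u\|W(\cdot|s))=\mathcal J^\star>0$ for every $s$. Hence $T_{Y|S}(\cdot|s)=(1-\eta)u+\eta W(\cdot|s)$, and convexity gives $D(T_{Y|S}\|W|\alpha)\le(1-\eta)\mathcal J^\star$. Also $I(X;Y|S)\le I(X;Y)+I(S;Y|X)$. Therefore
$$F_A(W)\le\mathcal J^\star-\eta\mathcal J^\star+\eta^{3/2}+c\eta^2.$$
Fixing a sufficiently small $\eta$ completes the proof. ∎

**Proof of Theorem 4.** The number $q$ exists because $2E\le2C<d(1-p\|p)$. For $V,W\in\{W^+,W^-\}$, let
$$\mathcal E(V,W)=\{(s,x):W(\cdot|s)\ne V(\cdot|x)\}.$$
On this set, the output with probability $p$ under $V(\cdot|x)$ has probability $1-p$ under $W(\cdot|s)$. Call it the *flipped* output.

For achievability, use Theorem 1(a) with uniform $\alpha$ and $Q$. Take $A(W^\pm)=E$ and $A=0$ elsewhere, which the MMI code attains. Let $T\in\mathcal S_A$, so that $D_{\rm o}(T,V)<E$ for some $V\in\{W^+,W^-\}$.

For either $W$, the set $\mathcal E(V,W)$ has probability $\frac12$. Let $t$ be the conditional probability of the flipped output on this set. By convexity,
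$$D_{\rm o}(T,V)\ge\tfrac12d(t\|p),\qquad D_{\rm s}(T,W)\ge\tfrac12d(t\|1-p).$$
The first bound forces $t<q$. The second then gives $D_{\rm s}(T,W)\ge\frac12d(q\|1-p)$.

For the converse, take $P$ from Lemma 1 and let $V=W^+$. The sets $\mathcal E(V,W^+)$ and $\mathcal E(V,W^-)$ are complementary. Choose $W\in\{W^+,W^-\}$ with $P(\mathcal E(V,W))\le\frac12$.

For $t\in(p,q)$, let $T$ give probability $t$ to the flipped output on $\mathcal E(V,W)$, and let it agree with $V$ elsewhere. Then
$$D_{\rm o}(T,V)\le\tfrac12d(t\|p)<E,\qquad D_{\rm s}(T,W)\le\tfrac12d(t\|1-p).$$
Apply Lemma 1(i) and let $t\uparrow q$. ∎

**Proof of Theorem 5.** Put $\delta=C-R$. For small $\delta$, the random-coding and sphere-packing exponents both equal $d(q'\|p)$, where $q'\in(p,\frac12)$ solves $\log2-h(q')=R$. Since $q'-p\sim\delta/L$, they are asymptotic to $\delta^2/(2v)$. The sphere-packing bound holds for the BSC even with feedback [14]. This gives the upper bounds on $E_{\rm known}$ and $E_{\rm fb}$.

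*Unknown polarity, no feedback.* The function $\frac12d(q\|1-p)$ has value $C+\mathcal J^\star$ and derivative $-L$ at $q=p$. So (12) equals $\mathcal J^\star$ at a point with $q-p\sim\delta/L$. At this point,
$$E=\tfrac12d(q\|p)\sim\frac{\delta^2}{4v},$$
which is below $E_{\rm r}(R)$ for small $\delta$. Since (12) is strictly decreasing in $E$, Theorem 4 shows that this value is $E_{\rm univ}(R)$.

*Unknown polarity, with feedback.* The ordinary encoder will steer the running sum of the outputs towards zero, as polarity switching does in DC-free line codes [15]. Use the alphabet $\{\pm1\}$ and write the channel as $Y_t=\pi X_tZ_t$. Here $\pi$ is the unknown polarity and $\mathbb P[Z_t=-1]=p$. Set
$$\tau=\delta^{3/2},\qquad\kappa=\delta^{2/3},\qquad\epsilon=\delta^{7/6}.$$

The special message always sends $+1$. An ordinary message first sends $\lceil\tau n\rceil$ symbols $+1$, and the encoder estimates $\pi$ by the majority output $\hat\pi$. Index the remaining symbols by $t=1,\dots,N$. Let $\Sigma_t=Y_1+\dots+Y_t$. Put $\sigma_t=-1$ if $\Sigma_{t-1}>0$, and $\sigma_t=1$ otherwise.

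Draw words $\mathbf c_m$ with independent letters and $\mathbb P[c_{m,t}=1]=\frac12+\kappa$. Message $m$ sends $X_t=\hat\pi\sigma_tc_{m,t}$. The receiver forms $\tilde Y_t=\sigma_tY_t$ and finds a word $\mathbf c_{\hat m}$ nearest to $\tilde{\mathbf Y}$ in Hamming distance. It outputs $\hat m$ if that distance is at most $rN$ and $|\Sigma_N|\le\epsilon N$. Otherwise it declares the special message. The radius $r\in(p,\frac12)$ is chosen below.

The map $\mathbf y\mapsto\tilde{\mathbf y}$ is a bijection, so at most $M_ne^{Nh(r)}$ sequences $\mathbf y$ lead to an ordinary decision. Under the special message and either polarity, each has probability at most $(p(1-p))^{N/2}e^{\epsilon NL/2}$. Since $-\frac12\log(p(1-p))=\mathcal J^\star+\log2$, every codebook satisfies
$$E_{\rm s}(W^\pm)\ge(1-\tau)\big(\mathcal J^\star+\log2-h(r)-\epsilon L/2\big)-R.\tag{18}$$
Choose $r$ to make the right side equal to $\mathcal J^\star$. As $\tau$ and $\epsilon$ are $o(\delta)$, we get $r-p\sim\delta/L$.

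Now send an ordinary message and average over the codebook. If $\hat\pi=\pi$, then $\tilde Y_t=c_{m,t}Z_t$. There are four error events, the last three conditioned on $\hat\pi=\pi$.

1. The estimate $\hat\pi$ is wrong. This has exponent $\tau\,d(\frac12\|p)$, of order $\delta^{3/2}$.

2. More than $rN$ symbols are flipped. This has exponent $(1-\tau)d(r\|p)\sim\delta^2/(2v)$.

3. The nearest word is wrong. For $0\le\rho\le1$, Gallager's bound [16, Ch. 5] gives probability at most $M_n^\rho e^{-Ng(\rho,\kappa)}$, where
$$g(\rho,\kappa)=-\log\sum_y\Big(\sum_x(\tfrac12+\kappa x)\,W^+(y|x)^{1/(1+\rho)}\Big)^{1+\rho}.$$
This function is smooth, even in $\kappa$, and zero at $\rho=0$. Hence $g(\rho,\kappa)=\rho C-\rho^2v/2+O(\rho^3+\rho\kappa^2)$. Taking $\rho=\delta/v$ gives exponent at least $(1-o(1))\delta^2/(2v)$.

4. The final sum has $|\Sigma_N|>\epsilon N$. The $\tilde Y_t$ are independent with mean $\mu=2\kappa(1-2p)$. Whenever $\Sigma_{t-1}\ne0$, we have $|\Sigma_t|=|\Sigma_{t-1}|-\tilde Y_t$. Consider the last zero of $\Sigma_t$. The event implies that, for some $\ell$, the last $\ell$ variables $\tilde Y_t$ have sum below $-a$, where $a=\epsilon N-1$. Hoeffding's inequality bounds the probability by
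$$\sum_{\ell=1}^N e^{-(a+\mu\ell)^2/(2\ell)}\le Ne^{-2a\mu}.$$
This bound has exponent of order $\kappa\epsilon=\delta^{11/6}$.

The exponents in events 1 and 4 are of larger order than $\delta^2$. Given $\hat\pi=\pi$, the error probability of a codebook is the same for both polarities. So one codebook has $E_{\rm o}(W^\pm)\ge(1-o(1))\delta^2/(2v)$.

*Known polarity, no feedback.* Here it suffices to bias the ordinary codewords away from the special one, as in [2], [4]. Use the same scheme with $\tau=0$, $\hat\pi=1$ and $\sigma_t=-1$ for all $t$, so that no feedback is needed. Replace the test $|\Sigma_N|\le\epsilon N$ by $\Sigma_N\le0$.

Then (18) holds on $W^+$ with $\tau=\epsilon=0$, and events 2 and 3 are bounded as before. The event $\Sigma_N>0$ has exponent at least $\mu^2/2$, of order $\delta^{4/3}$. Hence $E_{\rm known}(R)\ge(1-o(1))\delta^2/(2v)$. ∎

## References

[1] S. A. Moeini and A. Guillén i Fàbregas, "Universal decoding for unequal error protection," arXiv preprint, Oct. 2026.

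[2] S. Borade, B. Nakiboğlu, and L. Zheng, "Unequal error protection: An information-theoretic perspective," *IEEE Trans. Inf. Theory*, vol. 55, no. 12, pp. 5511–5539, 2009.

[3] D. Wang, V. Chandar, S.-Y. Chung, and G. W. Wornell, "On reliability functions for single-message unequal error protection," in *Proc. IEEE ISIT*, 2012.

[4] B. Nazer, Y. Y. Shkel, and S. C. Draper, "The AWGN red alert problem," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[5] N. Weinberger and N. Merhav, "Codeword or noise? Exact random coding exponents for joint detection and decoding," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[6] N. Weinberger and N. Merhav, "Channel detection in coded communication," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[7] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge Univ. Press, 2011.

[8] I. Csiszár, "Joint source-channel error exponent," *Probl. Control Inf. Theory*, vol. 9, pp. 315–328, 1980.

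[9] W. Hoeffding, "Asymptotically optimal tests for multinomial distributions," *Ann. Math. Statist.*, vol. 36, 1965.

[10] E. Levitan and N. Merhav, "A competitive Neyman–Pearson approach to universal hypothesis testing with applications," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[11] P. Moulin, "A Neyman–Pearson approach to universal erasure and list decoding," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[12] A. Tchamkerten and İ. E. Telatar, "On the universality of Burnashev's error exponent," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[13] R. E. Blahut, "Hypothesis testing and information theory," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[14] R. L. Dobrushin, "An asymptotic bound for the probability of error of information transmission through a channel without memory using feedback," *Probl. Kibern.*, vol. 8, 1962.

[15] K. A. S. Immink, *Codes for Mass Data Storage Systems*, 2nd ed. Shannon Foundation, 2004.

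[16] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.
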